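\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\title{The Quadratic Price of Unmeasured Confounding\\ in High Dimensional Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Genome-wide mediation studies screen $m$ exposure--mediator--outcome triplets measured on the same $n$ subjects. Hidden factors such as ancestry, batch and cell composition can imitate a causal pathway, and guarantees for factor adjustment usually require these factors to be strong enough to estimate. We determine what is possible when only an upper bound $L\lesssim n/\log m$ on their number is known. For a small tolerance $\eps$ and $n\gtrsim\eps^{-2}(L+\log m)\log m$, we construct surrogate variables whose test statistics lie within $\eps$ of those of an oracle who observes the confounders, for all but $O\{L(L+\log m)/\eps^2\}$ pathways. The factors and their loadings are arbitrary, and a minimax lower bound shows that this order is sharp. The result gives finite-sample control of the false discovery proportion. We also establish a phase transition. If $L=o(\sqrt m)$, a polynomial-time local FDR procedure attains the oracle's asymptotic power. If $L/\sqrt m\to\infty$, there are configurations in which the oracle has power near one and every procedure controlling the FDR has essentially trivial power.
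\end{abstract}

\section{Introduction}

Mediation analysis is used in genomics to ask whether a variant acts on gene expression through an intermediate mark such as DNA methylation. A single study may examine many thousands of SNP--CpG--gene triplets. All of them are measured on the same subjects, so all are exposed to the same unrecorded influences. A factor that affects both methylation and expression produces the association that the analysis is designed to detect.

The regression formulation of mediation goes back to Baron and Kenny (1986). Its causal interpretation requires that mediator and outcome have no unmeasured common cause, a condition that even randomizing the exposure does not secure (Robins and Greenland, 1992). Genomic practice responds by adding surrogate variables to each regression (Leek and Storey, 2007).

Write $\alpha_i$ and $\beta_i$ for the two links of pathway $i$, so that the null hypothesis is $\alpha_i\beta_i=0$. A succession of methods has improved on the conservative Max-P test of this composite null (Dai et al., 2022; Liu et al., 2022; Liu and Lin, 2026). Roy and Zhang (2024) proposed MLFDR, which applies the local false discovery rate (FDR) rule of Sun and Cai (2007) to a design where every mediator has its own outcome. Their theorems concern the model without hidden factors. For confounding and pleiotropy they suggest a global factor adjustment, supported by simulations. This leaves open when any adjustment can restore both the validity and the power of the test.

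We answer that question without assuming that the factors can be estimated. At the population level, $L$ factors can leave at most $2L$ pathways in dispute between two explanations of the data, because two decompositions of a covariance matrix into rank $L$ plus block diagonal differ by a block diagonal matrix of rank at most $2L$. At the $n^{-1/2}$ resolution relevant to testing, the cost turns out to be quadratic in $L$. The paper makes four contributions.
\begin{enumerate}
\item We find the minimax number of test statistics that $L$ arbitrary confounders can corrupt, up to constant factors (Theorems \ref{upper} and \ref{lower}).
\item We give a polynomial-time adjustment that is accurate on most of any data-dependent shortlist of size $k\gg L^2\log(em/k)$ (Theorem \ref{fast}).
\item We derive a step-up rule with finite-sample error control and a bound on the discoveries it loses (Theorem \ref{fdr}).
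\item We show that confounders can forge about $L^2/\tau^2$ pathways of standardized strength $\tau$, up to logarithmic factors. For fixed $\tau$ and a fixed fraction of signals, the threshold for useful testing is $L\asymp\sqrt m$, with no logarithmic gap (Theorem \ref{imposs} and Corollary \ref{phase}).
\end{enumerate}

Section \ref{overview} explains the idea, and Section \ref{ext} describes two extensions. Section \ref{methods} defines the procedures, Section \ref{theory} states the results, and Section \ref{supp} proves them. The study is theoretical and reports no numerical experiments.

The closest earlier guarantees restrict the strength or spread of the factors. Wang et al.\ (2017) treat strong factors. McKennan and Nicolae (2019) allow a fixed number of weaker ones whose strength is bounded below, and Fan et al.\ (2024) study weak factors under a signal-to-noise condition. The factor-adjusted mediation test of Shi et al.\ (2026), for a single outcome, assumes pervasiveness. Recovery results for low-rank plus diagonal matrices use incoherence (Saunderson et al., 2012; Li and Shkolnik, 2024). Armstrong et al.\ (2022) do allow arbitrarily weak factors, but estimate a coefficient common to an entire panel. Here each pathway has its own coefficients, and we characterize how many of them can be protected.

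\section{Method Overview}\label{overview}

If the true confounders were regressed out, the residuals of different pathways would be independent. We therefore look for $L$ surrogate variables that leave every collection of pathways looking as uncorrelated as independent noise. We place no constraint on correlations within a pathway, which carry the mediation effects.

This suffices for the following reason. The residual Gram matrices produced by two sets of $L$ covariates differ by a matrix of rank at most $2L$. If both sets remove the correlations between pathways, this difference is small off the diagonal blocks. A matrix of low rank with a small off-diagonal part cannot have many large diagonal entries. The two adjustments must therefore agree within almost every pathway. The argument never requires the surrogates to be close to the true factors. The underlying principle is that of the Welch (1974) bound and of the rank bounds for perturbed identity matrices (Alon, 2009).

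Testing then allows for a small error in every statistic and an arbitrary error in a bounded number of them.

\section{Extensions}\label{ext}

\subsection{Shared exposure}
Our main model gives each pathway its own exposure and lets both links be confounded. If one exposure is shared, a single hidden factor equal to it can forge every first link, so that link needs a further assumption, such as randomization. Our accuracy guarantees continue to hold for the mediator--outcome link. Combined with any valid first-link p-values, they give finite-sample FDR control.

\subsection{Pleiotropy}
Roy and Zhang (2024) also let a few unknown mediators affect all outcomes. The hidden factors then depend on the errors of, say, $j$ pathways. Allowing the fit to discard $j$ pathways handles this at a cost of $2j$ further exceptions in Theorem \ref{upper}. Both extensions are proved in Section \ref{extproof}.

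\section{Methods}\label{methods}

\subsection{The Mediation Model}
For $i=1,\dots,m$ we observe vectors in $\R^n$ satisfying
\begin{equation}\label{sem}
\begin{aligned}
X_i&=U\lambda_{i1}+e_{i1},\\
M_i&=X_i\alpha_i+U\lambda_{i2}+e_{i2},\\
Y_i&=M_i\beta_i+X_i\gamma_i+U\lambda_{i3}+e_{i3},
\end{aligned}
\end{equation}
and test $H_{0,i}:\alpha_i\beta_i=0$. The matrix $U\in\R^{n\times L}$ and the loadings $\lambda_{ij}$ are unknown and arbitrary. By adding columns with zero loadings, we take the column space $\U$ of $U$ to have dimension $L$. Measured covariates, including the intercept, may be counted among these columns. Random parameters are allowed if they are independent of the errors.

Let $W_i=(X_i,M_i,Y_i)$, and let $E_i$ have columns $e_{ij}/\sigma_{ij}$, where $\sigma_{ij}>0$ are the unknown error standard deviations. The reduced form is
\[
W_i=\Theta_i+E_iB_i,
\]
where the columns of $\Theta_i$ lie in $\U$ and $B_i\in\R^{3\times3}$ is invertible. A set subscript, as in $W_S$, denotes concatenation.

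Put $N=n-L$. For an $L$-dimensional subspace $\V$, let $P_\V$ be the projection onto its orthogonal complement, and put $D_i(\V)=W_i^\top P_\V W_i$. From this matrix compute the correlation $r_i^a$ of the first two variables and the partial correlation $r_i^b$ of the last two given the first. Define
\[
z_i(\V)=\sqrt N\,(r_i^a,r_i^b).
\]
The usual regression $t$-statistics are increasing functions of these coordinates. Whenever a matrix used in this way is not positive definite, set the statistics to zero. The \emph{oracle} quantities are $P=P_\U$, $D_i=D_i(\U)$ and $z_i=z_i(\U)$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(j)}$ for the sum of the $j$ largest singular values. Finally, set
\begin{equation}\label{rate}
\ell_s=\log(em/s),\qquad
\eps_s=\Big\{(L+\ell_s)\Big(\frac Ls+\frac{\ell_s}n\Big)\Big\}^{1/2}.
\end{equation}

\subsection{Surrogate Variables by Residual Whitening}
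Call $\V$ \emph{admissible} if every $D_i(\V)$ is nonsingular. For $2L\le s\le m$, let $R$ range over the $n\times s$ matrices formed by choosing $s$ distinct pathways and one unit vector from the column space of $P_\V W_i$ for each. Define
\begin{equation}\label{kappa}
\kappa_s(\V)=\frac{\sqrt N}{s}\max_R
\begin{cases}
\|R^\top R-I_s\|_{(L)},&s\le N,\\[2pt]
\|RR^\top-(s/N)P_\V\|_{(L)},&s>N.
\end{cases}
\end{equation}
Thus a small collection of residuals should be nearly orthogonal, and a large one should be spread evenly over the residual space.

Let $\widehat\V$ be an admissible subspace at which $\max_s\kappa_s(\V)/\eps_s$ is within $1$ of its infimum. It can be chosen measurably from a countable dense family, by continuity. If no subspace is admissible, choose it arbitrarily. This estimator has no tuning parameter other than $L$. We do not know how to compute it in polynomial time.

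\subsection{A Polynomial-Time Adjustment}\label{fastdef}
Let $S$ be a shortlist of $k\ge3$ pathways, selected from the data in any way. Taking all pathways is allowed.
\begin{enumerate}
\item If $k\ell_k>n$, take $\widehat D_i=D_i(\V)$, where $\V$ is a leading $L$-dimensional left singular subspace of $W_S$.
\item If $k\ell_k\le n$, split $S$ uniformly at random into folds $S_1,S_2,S_3$ whose sizes differ by at most one. Index blocks of $G=W_S^\top W_S$ by fold numbers or by a single pathway $i$. Let $H$ be $G_{23}$ with its singular values at most $\nu=C_1\sqrt{nk\ell_k}$ set to zero. For $i\in S_1$, let $\widehat D_i$ be the symmetric part of
\[
G_{ii}-G_{i3}H^+G_{2i},
\]
where $H^+$ is the pseudoinverse. Rotate the roles of the folds.
\end{enumerate}
Compute $\hat z_i$ from $\widehat D_i$. The first case is ordinary principal component adjustment. The second is a thresholded block version of the noniterative factor analysis estimator of Ihara and Kano (1986).

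\subsection{Step-Up Procedure}
Call statistics $\hat z_i$ \emph{$(\eps,b)$-accurate on $S$} if $\|\hat z_i-z_i\|_\infty\le\eps$ for all but at most $b$ members of $S$. Given $p:\R^2\to[0,1]$, put
\[
p^\eps(z)=\sup_{\|h\|_\infty\le\eps}p(z+h).
\]
Set $\hat p_i=p^\eps(\hat z_i)$ on $S$ and $\hat p_i=1$ elsewhere. For a level $q\in(0,1)$ and $0<\eta\le1/4$, reject the $\hat k$ hypotheses with smallest $\hat p_i$, where
\begin{equation}\label{stepup}
\hat k=\max\{j:(1+\eta)m\hat p_{(j)}+b^+\le qj\},\qquad b^+=b+2+2\eta^{-1}\log m,
\end{equation}
and $\max\emptyset=0$. This inverts a simultaneous bound on false discoveries, in the manner of Katsevich and Ramdas (2020).

\section{Theoretical Properties}\label{theory}

The results use the following conditions. None concerns $U$ or the loadings.

\medskip\noindent\textbf{(A1) Errors.} The entries of $E_1,\dots,E_m$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K_0$.

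\medskip\noindent\textbf{(A2) Dimensions.} $L\ge1$, $m\ge3$ and $L\log m\le c_0n$, for a small constant $c_0$ depending on $K_0$.

\medskip\noindent\textbf{(A3) Scales.} The eigenvalues of each $B_i^\top B_i$ lie in $[1/B_0,B_0]$.

\medskip\noindent\textbf{(A4) A valid oracle test.} The pairs $(\mathbf 1\{H_{0,i}\},z_i)$ are independent, and
\[
\sum_i\Prob\{H_{0,i}\text{ holds},\ p(z_i)\le t\}\le mt\qquad(0\le t\le1).
\]

If $e_{i2}$ and $e_{i3}$ are Gaussian, the Max-P value satisfies (A4) for all fixed parameters. Indeed, under their respective nulls the squared oracle correlations have the laws $\mathrm{Beta}(\frac12,\frac{N-1}2)$ and $\mathrm{Beta}(\frac12,\frac{N-2}2)$. If the pathways are i.i.d.\ from a known mixture, the local FDR ordering also satisfies (A4), with $p(z)=\Prob\{H_{0,1}\text{ holds},\ \mathrm{lfdr}(z_1)\le\mathrm{lfdr}(z)\}$.

Positive constants $c,C$ depend only on $K_0$, and on $B_0$ where (A3) is assumed. They are absolute in the lower bounds. A \emph{Gaussian instance} is an instance of \eqref{sem} with independent Gaussian errors satisfying (A3) with $B_0=4$.

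\begin{theorem}[Reproducing the oracle]\label{upper}
Under (A1)--(A2), with probability at least $1-1/m$, simultaneously for all admissible $\V$ and all $2L\le s\le m$,
\[
\#\{i:\|z_i(\V)-z_i\|_\infty>8\kappa_s(\V)+C\eps_s\}<2s.
\]
On the same event, for all such $s$,
\[
\#\{i:\|z_i(\widehat\V)-z_i\|_\infty>C\eps_s\}<2s.
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{lower}
Suppose $L^2\le s\le cm$ and $s\ell_s\le cLn$. For any statistics $\hat z_1,\dots,\hat z_m$ there is a Gaussian instance in which, with probability at least $1/3$,
\[
\#\{i:\|\hat z_i-z_i\|_\infty>c\eps_s\}\ge s.
\]
\end{theorem}

Consequently, for $\eps\le c$, large $m$ and $n\ge C\eps^{-2}(L+\log m)\log m$, the minimax number of statistics in error by more than $\eps$ is of exact order
\[
\frac{L(L+\log m)}{\eps^2},
\]
as long as this quantity is at most $m^{0.9}$. A single hidden factor of any strength and support costs $O(\log m)$ pathways at fixed tolerance. Once the condition on $n$ holds, further subjects do not reduce the count, since $\eps$ is measured in standard errors.

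\begin{theorem}[Polynomial time]\label{fast}
Assume (A1)--(A3), and take the constant $C_1$ large enough. With probability at least $1-1/m$, simultaneously for all $S$ with $k=|S|\ge3$, the statistics of Section \ref{fastdef} satisfy
\[
\E_{\rm split}\Big[\frac1k\sum_{i\in S}\min\{1,\|\hat z_i-z_i\|_\infty\}\Big]
\le C\Big\{L\sqrt{\frac{\ell_k}{k}}+\sqrt{\frac{\ell_k(L+\ell_k)}n}\Big\}.
\]
For $k=m$ the right side is at most $C(L/\sqrt m+\sqrt{L/n})$.
\end{theorem}

Theorem \ref{upper} supplies the accuracy needed in the next result. So does Theorem \ref{fast}, through Markov's inequality.

\begin{theorem}[Error control and power]\label{fdr}
Assume (A4), and suppose the $\hat z_i$ are $(\eps,b)$-accurate on $S$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The false discovery proportion of \eqref{stepup} satisfies $\Prob(\mathrm{FDP}>q)\le\delta+1/m$. Hence $\mathrm{FDR}\le q+\delta+1/m$.
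\item[(b)] Let $\mathcal R^\circ$ be the Benjamini--Hochberg rejection set at level $(1-3\eta)q$ for the values $p^{2\eps}(z_i)$, replaced by $1$ outside $S$. On the accuracy event, if $|\mathcal R^\circ|\ge b^+/(\eta q)$, then \eqref{stepup} rejects all but at most $b$ members of $\mathcal R^\circ$.
\end{enumerate}
\end{theorem}

The next theorem shows that the quadratic cost applies to every testing procedure, whether or not it tries to reproduce the oracle statistics.

\begin{theorem}[Forged pathways]\label{imposs}
Let $k\le m$ and $L\le n/2$. Consider any procedure with $\mathrm{FDR}\le q$ in every Gaussian instance.
\begin{enumerate}
\item[(a)] Let $0<\pi<1$ and $1\le\tau\le\sqrt n/4$. There is a prior on Gaussian instances under which each of the first $k$ pathways independently has $\alpha_i=\beta_i=\tau/\sqrt n$ with probability $\pi$, all other pathways are null, and
\[
\frac{\E\,\#\{\text{true discoveries}\}}{\pi k}
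\le\frac q{1-\pi}+\frac C{\pi(1-\pi)}\Big(\frac1{\sqrt k}+\frac{\tau^2\sqrt{k+L}}L\Big).
\]
\item[(b)] Let $L\ge8$ and $0<\tau\le c\min(L/\sqrt k,\sqrt n)/\log^5L$. There is a Gaussian instance with $k$ pathways having $\alpha_i=\beta_i=\tau/\sqrt n$ in which the probability of making any discovery is at most $q+1/L$.
\end{enumerate}
\end{theorem}

For comparison, ignoring the data and rejecting everything with probability $q$ controls the FDR and has power $q$.

We now turn to a mixture regime of the kind studied by Roy and Zhang (2024). Let $\xi_i=(\mathbf 1\{\alpha_i\ne0\},\mathbf 1\{\beta_i\ne0\})$.

\medskip\noindent\textbf{(A5) Mixture limit.} The empirical law of $(\xi_i,z_i)$ converges weakly in probability to a labelled four-component Gaussian mixture with parameter $\Gamma_0$. This parameter lies in a known compact set on which the component covariances are nonsingular and the map from $\Gamma$ to the unlabelled law $F_\Gamma$ is one-to-one. The limiting local FDR has a continuous distribution and is below $q$ with positive probability.

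\begin{corollary}[Threshold at $L\asymp\sqrt m$]\label{phase}
Let $m,n\to\infty$ subject to (A2).
\begin{enumerate}
\item[(a)] Suppose $L=o(\sqrt m)$ and (A1), (A3), (A5) hold. Adjust all pathways as in Section \ref{fastdef}. Fit $\Gamma$ by minimum bounded-Lipschitz distance, and reject the largest number of smallest fitted local FDRs whose mean is at most $q$. Then $\limsup\mathrm{FDR}\le q$, and the power has the same limit as that of the local FDR rule that knows $U$ and $\Gamma_0$.
\item[(b)] Suppose $L/\sqrt m\to\infty$. For any fixed $\tau\ge1$ and $\pi$, every procedure as in Theorem \ref{imposs} has power at most $q/(1-\pi)+o(1)$ under the prior in part (a) of that theorem with $k=m$.
\end{enumerate}
\end{corollary}

In (b), the oracle's limiting power is arbitrarily close to one when $\tau$ is large. In (a), minimum distance replaces maximum likelihood because a few corrupted statistics can distort a Gaussian likelihood.

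\begin{corollary}[Detectable effect size]\label{size}
Assume (A1)--(A2), with $e_{i2},e_{i3}$ Gaussian. Let $C_q(L+\log m)\le k\le m$, where $C_q$ also depends on $q$. There is a procedure for which the following holds with probability at least $1-2/m$. Its FDP is at most $q$, and it rejects at least $95\%$ of any $k$ pathways whose two oracle statistics both exceed
\[
C_q\big\{L/\sqrt k+\sqrt{\log(em/k)}\big\}
\]
in absolute value.
\end{corollary}

The second term is the usual cost of multiplicity. Theorem \ref{imposs}(b) shows that the first is necessary up to a factor $\log^5L$. We have not closed this gap for diverging signal strength.

\section{Supplementary Materials}\label{supp}

\subsection{Comparing Two Adjustments}

\begin{lemma}\label{corr}
Let $D,D'$ be positive definite $3\times3$ matrices with $(1-\theta)D\preceq D'$ and $(1-\theta)D'\preceq D$. Then their correlations $r^a$ differ by at most $4\theta$, and so do their partial correlations $r^b$.
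\end{lemma}
\begin{proof}
We may assume $\theta<1/2$. Both inequalities pass to principal submatrices. They also pass to the Schur complement of the first entry, whose quadratic form is $y\mapsto\min_x(x,y)^\top D(x,y)$. It therefore suffices to treat $2\times2$ matrices, rescaled so that $D$ has unit diagonal. Now $D'-D=D^{1/2}\Delta D^{1/2}$ with $\|\Delta\|\le2\theta$, so every entry changes by at most $2\theta$. Hence
\[
|r'-r|\le|r'|\,\big|1-\sqrt{D'_{11}D'_{22}}\big|+|D'_{12}-r|\le4\theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{rigid}
Let $\V,\V'$ be admissible, $2L\le N$ and $2L\le s\le m$. For all but at most $2(s-1)$ pathways,
\[
\|z_i(\V)-z_i(\V')\|_\infty\le8\{\kappa_s(\V)+\kappa_s(\V')\}.
\]
\end{lemma}
\begin{proof}
Put $\theta=2\{\kappa_s(\V)+\kappa_s(\V')\}/\sqrt N$. By Lemma \ref{corr} and symmetry, it suffices to show that $(1-\theta)D_i(\V)\preceq D_i(\V')$ fails for fewer than $s$ pathways.

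Suppose it fails for $s$ of them. For each, choose $w_i$ in the column space of $W_i$ with $\|P_\V w_i\|=1$ and $h_i^2:=\|P_{\V'}w_i\|^2<1-\theta$. Let $\theta'=1-\max_ih_i^2>\theta$. Collect the vectors into a matrix $w$ and put $H=\mathrm{diag}(h_i)$. Then $P_\V w=R$ and $P_{\V'}w=R'H$, where $R$ and $R'$ are eligible in \eqref{kappa} for $\V$ and $\V'$.

\emph{Case $s\le N$.} Consider
\[
\Delta=w^\top(P_\V-P_{\V'})w=(I-H^2)+(R^\top R-I)-H(R'^\top R'-I)H.
\]
The matrix $P_\V-P_{\V'}$ is a difference of two projections of rank $L$, so $\Delta$ has at most $L$ positive eigenvalues. Thus $\tr\Delta\le\langle\Delta,\Pi\rangle$, where $\Pi$ projects onto $L$ leading eigenvectors of $\Delta$. The last two terms in the display have zero diagonal, so $\tr\Delta=\tr(I-H^2)$. Since $\|H\|\le1$,
\[
(s-L)\theta'\le\langle I-H^2,I-\Pi\rangle
\le\|R^\top R-I\|_{(L)}+\|R'^\top R'-I\|_{(L)}\le s\theta/2.
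\]
This contradicts $s\ge2L$ and $\theta'>\theta$.

\emph{Case $s>N$.} Let $\Pi$ and $\Pi'$ project onto $(\V+\V')\cap\V^\perp$ and $(\V+\V')\cap\V'^\perp$. They have the same rank $d\le L$, and
\begin{equation}\label{common}
P_\V-\Pi=P_{\V'}-\Pi'=:P_0
\end{equation}
is the projection onto $(\V+\V')^\perp$. Therefore $P_0R=P_0R'H$, which gives $\|P_0R\|_F^2\le(1-\theta')\|P_0R'\|_F^2$. Moreover, $\|P_0R\|_F^2=s-\langle\Pi,RR^\top\rangle$ is within $s\kappa_s(\V)/\sqrt N$ of $s(1-d/N)$, and likewise for $R'$. It follows that $\theta's(1-d/N)\le s\theta/2$. This contradicts $d\le N/2$.
\end{proof}

\subsection{Concentration and Proof of Theorem \ref{upper}}
We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013). If $\zeta$ has independent entries as in (A1) and $A$ is fixed, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{hw}
|\zeta^\top A\zeta-\tr A|\le C(\|A\|_F\sqrt x+\|A\|x).
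\end{equation}
Put $a_s=s\sqrt n\,\eps_s+nL$. By \eqref{rate}, $L\sqrt{sn}+s\sqrt{L\ell_s}+s\ell_s+nL\le3a_s$.

\begin{lemma}\label{conc}
Under (A1)--(A2), with probability at least $1-1/m$, the following hold for every nonempty $S$, with $s=|S|$, and every orthogonal projection $\Pi$ of rank at most $L$:
\begin{align}
\|E_S^\top PE_S-NI\|_{(j)}&\le C\{\sqrt{njs(j+\ell_s)}+s(j+\ell_s)\},\quad j\in\{1,L\},\label{c1}\\
\sum_{i\in S}\|E_i^\top\Pi E_i-(\tr\Pi)I_3\|&\le Ca_s,\label{c2}\\
\sum_{i\in S}\|\Theta_i^\top\Pi E_i\|&\le C\|\Pi\Theta_S\|_F\sqrt{a_s}.\label{c3}
\end{align}
In particular,
\begin{equation}\label{c4}
\max_i\|E_i^\top PE_i/N-I_3\|\le C\sqrt{(\log m)/n}\le1/2.
\end{equation}
\end{lemma}
\begin{proof}
For a $d\times d$ matrix $Z$, the norm $\|Z\|_{(j)}$ is the maximum of $\langle O_1O_2^\top,Z\rangle$ over $d\times j$ contractions $O_1,O_2$. Take a $1/4$-net of these contractions in operator norm. Then $\|Z\|_{(j)}\le2\max_A\langle A,Z\rangle$ over at most $9^{2dj}$ fixed matrices, each with $\|A\|\le1$ and $\|A\|_F^2\le j$.

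There are at most $e^{s\ell_s}$ sets of size $s$, and $s\ell_s\ge\max\{s,\log(em)\}$. The choices of $x$ below, with large constants, therefore absorb all union bounds.

For \eqref{c1}, apply \eqref{hw} to $A\otimes P$ with $x=Cs(j+\ell_s)$. Taking $s=j=1$ gives \eqref{c4}.

For the other two claims, bound the norm of each $3\times3$ summand by its inner product with a sign matrix $J_i\in\{\pm1\}^{3\times3}$. There are $2^{9s}$ choices of signs. The sum in \eqref{c2} is at most the maximum over signs of
\[
\Big\|\sum_{i\in S}\{E_iJ_iE_i^\top-(\tr J_i)I_n\}\Big\|_{(L)}.
\]
Pairing the matrix inside with $A$ gives a centered quadratic form, with Frobenius norm at most $3\sqrt{sL}$ and operator norm at most $3$. Now use \eqref{hw} with $x=C(nL+s\ell_s)$.

For \eqref{c3}, let $\Theta^J=(\Theta_iJ_i)_{i\in S}$. Let $\Pi_J$ project onto its row space, which is nonrandom and has dimension at most $L$. The signed sum equals $\langle\Pi\Theta^J,E_S\rangle$, which is at most $3\|\Pi\Theta_S\|_F\|E_S\Pi_J\|_F$. By \eqref{hw}, $\|E_S\Pi_J\|_F^2\le C(nL+s\ell_s)$ for all $S$ and all signs.
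\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Work on the event of Lemma \ref{conc}, where $\U$ is admissible. It suffices to show $\kappa_s(\U)\le C\eps_s$ for every $s$. The definition of $\widehat\V$ then gives $\kappa_s(\widehat\V)\le(C+1)\eps_s$, and both claims follow from Lemma \ref{rigid}.

The columns of an eligible $R$ are $g_i/\|g_i\|$, where $g_i=PE_iv_i/\sqrt N$ and $v_i\in\R^3$ is a unit vector. By \eqref{c4}, $\|g_i\|^{-2}\le2$.

Let $s\le N$. The matrix $(g_i^\top g_{i'})-I$ is a compression of $E_S^\top PE_S/N-I$. Deleting its diagonal at most doubles $\|\cdot\|_{(L)}$, and normalizing the $g_i$ at most doubles it again. So \eqref{c1} gives
\[
\kappa_s(\U)\le C\big\{\sqrt{L(L+\ell_s)/s}+(L+\ell_s)/\sqrt n\big\}\le C\eps_s,
\]
where we used $L/n\le L/s$.

Let $s>N$. Separating positive and negative eigenvalues, the norm in \eqref{kappa} is at most twice the supremum of $|\langle\Pi,RR^\top\rangle-sd/N|$ over projections $\Pi\preceq P$ of rank $d\le L$. For each column,
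\[
\Big|\frac{\|\Pi g_i\|^2}{\|g_i\|^2}-\frac dN\Big|
\le2\Big|\|\Pi g_i\|^2-\frac dN\Big|+\frac{2L}N\big|\|g_i\|^2-1\big|.
\]
By \eqref{c2} and \eqref{c4},
\[
\kappa_s(\U)\le C\{\eps_s+L\sqrt n/s+L\sqrt{\log m}/n\}.
\]
The last two terms are at most $2L/\sqrt s$ and $\sqrt{L/n}$, respectively. Both are $O(\eps_s)$.
\end{proof}

\subsection{Proof of Theorem \ref{fast}}
Work on the event of Lemma \ref{conc}. By (A3) and \eqref{c4}, $D_i\succeq NI/(2B_0)$. Lemma \ref{corr} then gives
\begin{equation}\label{lip}
\|\hat z_i-z_i\|_\infty\le C\|\widehat D_i-D_i\|/\sqrt n.
\end{equation}
This also holds if $\widehat D_i$ is not positive definite, since then $\|\widehat D_i-D_i\|\ge N/(2B_0)$.

\emph{Case $k\ell_k>n$.} Apply \eqref{common} to $\U$ and the principal subspace $\V$. It gives $P_\V-P=\Pi'-\Pi$, where the two projections have equal rank at most $L$ and $\Pi\Theta_S=0$. Hence $\widehat D_i-D_i=\Theta_i^\top\Pi'\Theta_i+\Upsilon_i$, where
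\[
\Upsilon_i=\Theta_i^\top\Pi'E_iB_i+B_i^\top E_i^\top\Pi'\Theta_i+B_i^\top E_i^\top(\Pi'-\Pi)E_iB_i.
\]
Put $y=\|\Pi'\Theta_S\|_F$. By \eqref{c2} and \eqref{c3}, $\sum_{i\in S}\|\Upsilon_i\|\le C(y\sqrt{a_k}+a_k)$. Principal components minimize the residual sum of squares, so $\sum_{i\in S}\tr(\widehat D_i-D_i)\le0$. Therefore $y^2\le3\sum_{i\in S}\|\Upsilon_i\|$, which forces $y^2\le Ca_k$.

It follows that $\sum_{i\in S}\|\widehat D_i-D_i\|\le Ca_k$. By \eqref{lip}, the average error is at most $C(\eps_k+L\sqrt n/k)$. Since $n<k\ell_k$, this gives the stated bound.

\emph{Case $k\ell_k\le n$.} Let $Q$ be an orthonormal basis of $\U$ and put $F=Q^\top W_S$. Then
\[
G=F^\top F+\mathrm{blockdiag}(D_i)+O,
\]
where $O$ has zero diagonal blocks. By \eqref{c1} with $j=1$, $\|O\|\le\nu$ if $C_1$ is large. Weyl's inequality gives $\mathrm{rank}\,H\le L$. Also $\|H-F_2^\top F_3\|\le2\nu$ and $\|H^+\|\le1/\nu$.

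We use a leverage argument of Cohen et al.\ (2015). Take $i$ uniformly from $S_1$, and for $j=2,3$ put
\[
h_j=\tr\{F_i^\top(F_jF_j^\top+F_iF_i^\top)^+F_i\}.
\]
Given the set $S_j\cup\{i\}$, the index $i$ is uniform on it. The leverages in that set sum to at most $L$, so $\E h_j\le3L/k$. With probability at least $1-12L/k$, both $h_j$ are at most $1/2$. On that event $F_iF_i^\top\preceq2h_jF_jF_j^\top$, so $F_i=F_jA_j$ for a matrix with $\|A_j\|^2\le2h_j$.

Put $\zeta_2=O_{2i}-O_{23}A_3$ and $\zeta_3=O_{3i}-O_{32}A_2$. Then $G_{2i}=G_{23}A_3+\zeta_2$ and $G_{i3}=A_2^\top G_{23}+\zeta_3^\top$. The matrices $\Pi_2=G_{23}H^+$ and $\Pi_3=H^+G_{23}$ are orthogonal projections of rank at most $L$, and
\[
G_{i3}H^+G_{2i}-F_i^\top F_i
=A_2^\top(H-F_2^\top F_3)A_3+A_2^\top\Pi_2\zeta_2+\zeta_3^\top\Pi_3A_3+\zeta_3^\top H^+\zeta_2.
\]
Since $H^+=\Pi_3H^+\Pi_2$, we obtain
\[
\|\widehat D_i-D_i\|\le C\nu(h_2+h_3)+\frac C\nu\big(\|\Pi_2O_{2i}\|_F^2+\|\Pi_3O_{3i}\|_F^2\big).
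\]
Now $\sum_{i\in S_1}\|\Pi_jO_{ji}\|_F^2\le L\nu^2$, so the right side has expectation at most $CL\nu/k$. By \eqref{lip}, the expected truncated error is at most $12L/k+CL\sqrt{\ell_k/k}$. The other folds are treated identically.\qed

\subsection{Properties of the Step-Up Procedures}

\begin{proof}[Proof of Theorem \ref{fdr}]
Let $V(t)$ count the true nulls with $p(z_i)\le t$. By (A4), for $j=1,\dots,m$,
\[
\E e^{\eta V(j/m)}\le e^{(e^\eta-1)j}\le e^{\eta(1+\eta)j}.
\]
Apply Markov's inequality and a union bound, and round $t$ up to the grid. With probability at least $1-1/m$,
\[
V(t)\le(1+\eta)mt+2+2\eta^{-1}\log m\qquad\text{for all }t\in[0,1].
\]
On the accuracy event, $p(z_i)\le\hat p_i$ for all but $b$ indices. The number of false rejections is then at most $b+V(\hat p_{(\hat k)})\le q\hat k$. This proves (a).

For (b), put $k^\circ=|\mathcal R^\circ|$ and $t=(1-3\eta)qk^\circ/m$. All but $b$ members of $\mathcal R^\circ$ satisfy $\hat p_i\le p^{2\eps}(z_i)\le t$. Thus $j=\#\{i:\hat p_i\le t\}$ is at least $k^\circ-b\ge(1-\eta)k^\circ$, and
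\[
(1+\eta)m\hat p_{(j)}+b^+\le\{(1+\eta)(1-3\eta)+\eta\}qk^\circ\le qj.
\]
Hence $\hat k\ge j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{phase}]
Part (b) is Theorem \ref{imposs}(a) with $k=m$. For (a), note that $L/n\to0$ by (A2). By Theorem \ref{fast}, the empirical law of $(\xi_i,\hat z_i)$ has the limit in (A5). Compactness and injectivity make the minimum distance estimator consistent.

The local FDR is jointly continuous in $(\Gamma,z)$. The empirical law of the null indicators and fitted local FDRs therefore converges to that of a pair $(H,T)$ with $\E(H\mid T)=T$. As $T$ has no atoms, $u\mapsto u^{-1}\int_0^uF_T^{-1}$ is continuous and strictly increasing. The rejected fraction thus converges in probability to the largest $u^*\le1$ at which this function is at most $q$, and $u^*>0$. The number of false rejections, divided by $m$, converges to $\int_0^{u^*}F_T^{-1}\le qu^*$. The oracle has the same limits by the same argument. Bounded convergence finishes the proof.
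\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
Apply \eqref{stepup} to $z_i(\widehat\V)$ with the Max-P value. Take $\eta=1/4$, $s=\lfloor qk/40\rfloor$, $b=2s$ and $\eps=C\eps_s$. For large $C_q$ we have $s\ge2L$ and $b^+\le\eta qk$. Also $\eps$ is at most a $q$-dependent multiple of $L/\sqrt k+\sqrt{\ell_k}$.

The spherical cap bound gives $p(z)\le2\exp\{-\min(|z^a|,|z^b|)^2/4\}$. So the $k$ specified pathways have $p^{2\eps}(z_i)\le qk/(4m)$ and belong to $\mathcal R^\circ$. Theorems \ref{upper} and \ref{fdr} complete the proof, since $b\le k/20$.
\end{proof}

\subsection{Lower Bounds}
We use second moment calculations for spiked matrices, with conditioning as in Perry et al.\ (2018). Let $\mathbb Q$ be the standard Gaussian law on $\R^d$. Let $\Lambda$ be the density, relative to $\mathbb Q$, of $\sqrt\omega\,\Psi+\sqrt{1-\omega}\,Z$, where $Z\sim\mathbb Q$ is independent of $\Psi$. With $u=\omega/(1-\omega^2)$ and $\Psi'$ an independent copy of $\Psi$, Gaussian integration gives Mehler's formula
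\begin{equation}\label{mehler}
\E_{\mathbb Q}\Lambda^2=(1-\omega^2)^{-d/2}\,
\E\exp\Big\{u\langle\Psi,\Psi'\rangle-\frac{\omega u}2\big(\|\Psi\|_F^2+\|\Psi'\|_F^2\big)\Big\}.
\end{equation}
For a vector $g$ of independent uniform signs and $\|A\|<1$, we also have
\begin{equation}\label{rad}
\E e^{\|Ag\|^2/2}\le\det(I-A^\top A)^{-1/2}.
\end{equation}
To see this, write the left side as $\E e^{h^\top Ag}$ with $h$ standard Gaussian and use $\cosh y\le e^{y^2/2}$.

\begin{lemma}\label{kl}
Let $L\le n$, $\rho=\tau/\sqrt n\le1/4$ and $\omega=2\rho/(1+\rho)$. Let $U\in\R^{n\times L}$ be standard Gaussian, let $V\in\R^{t\times L}$ have independent uniform entries $\pm L^{-1/2}$, and put $\Psi=UV^\top$. Write $\mathrm{KL}$ for the Kullback--Leibler divergence of the law of $\sqrt\omega\,\Psi+\sqrt{1-\omega}\,Z$ from $\mathbb Q$.
\begin{enumerate}
\item[(a)] $\mathrm{KL}\le2\tau^2t^2/L$.
\item[(b)] If $\tau^2(t+L)\le cL^2$, then after conditioning $(U,V)$ on a suitable event of probability at least $1/100$,
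\[
\mathrm{KL}\le C\{1+t\tau^4(t+L)/L^2\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $V$, the rows are independent $N\{0,I+\omega(VV^\top-I)\}$. Use convexity and the bound $y-\log(1+y)\le y^2$ for $y\ge-1/2$. This gives
\[
\mathrm{KL}\le\frac{n\omega^2}2\,\E\|VV^\top-I\|_F^2\le\frac{2\tau^2t^2}L.
\]

(b) Let
\[
\mathcal G=\{\|\Psi\|_F^2\ge nt,\ \|U\|^2\le Cn,\ \|V\|^2\le C(t+L)/L\}.
\]
Given $V$, the variable $Y=\|\Psi\|_F^2-nt$ is a centered Gaussian quadratic form, so $\E Y^4\le15(\E Y^2)^2$. H\"older's inequality gives $\Prob(Y\ge0)\ge(\E Y^2)^2/(4\E Y^4)\ge1/60$. By the standard net bound, each operator norm condition fails with probability at most $10^{-3}$ for large $C$. Thus $\Prob(\mathcal G)\ge1/100$.

On $\mathcal G$ we have $\|\Psi\|_F^2\le Cnt$ and
\[
x:=u^2\|\Psi\|^2/L\le C\tau^2(t+L)/L^2\le1/2.
\]
For an unconditioned copy $\Psi'=U'V'^\top$, integrate first over $U'$ and then use \eqref{rad}:
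\[
\E'e^{u\langle\Psi,\Psi'\rangle}=\E'e^{u^2\|\Psi V'\|_F^2/2}
\le\det(I-u^2\Psi^\top\Psi/L)^{-L/2}\le e^{u^2(1+x)\|\Psi\|_F^2/2}.
\]
Apply \eqref{mehler} to the conditioned law, with $d=nt$. Since $(1-\omega^2)^{-d/2}\le e^{d\omega u/2}$ and $\|\Psi'\|_F^2\ge d$, the prefactor is cancelled by the term in $\|\Psi'\|_F^2$. Then drop the conditioning on $\Psi'$, at a cost of a factor $100$. Using $u^2-\omega u=u^2\omega^2$, we get
\[
\E_{\mathbb Q}\Lambda^2\le100\sup_{\mathcal G}\exp\{u^2(x+\omega^2)\|\Psi\|_F^2/2\}.
\]
Finally, $\omega^2\le4\tau^2/n\le4\tau^2(t+L)/L^2$ and $\mathrm{KL}\le\log\E_{\mathbb Q}\Lambda^2$.
\end{proof}

\noindent\textbf{The forgery.} For each pathway in a designated set, take $X_i$ and $Z_i^-$ to be independent standard Gaussian vectors. Put $M_i=\rho X_i+\widetilde M_i$, and define $\widetilde M_i$ and $Y_i$ by
\[
\widetilde M_i+Y_i=\sqrt{2(1+\rho)}\,A_i,\qquad
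\widetilde M_i-Y_i=\sqrt{2(1-\rho)}\,Z_i^-.
\]
Choose a subset $T$ of size $t$. For $i\notin T$, let $A_i$ be independent standard Gaussian. This pathway is unconfounded and has $\alpha_i=\beta_i=\rho$. On $T$, let $A_T=\sqrt\omega\,\Psi+\sqrt{1-\omega}\,Z$. Then $\widetilde M_i$ and $Y_i$ each equal $\sqrt\rho\,\Psi_i$ plus independent errors of variance $1-\rho$, so $\beta_i=0$. Undesignated pathways are standard Gaussian noise.

Given $(T,U,V)$, this is a Gaussian instance. Comparing with the law for $T=\emptyset$ shows that, for random $T$, the mutual information satisfies
\begin{equation}\label{mi}
I(T;W)\le\max_T\mathrm{KL}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $\ell=\ell_s$ and take $\tau^2=c_1L(L+\ell)/s$. We fix $c_1$ small first, and then take the constant $c$ in the hypotheses much smaller. The hypotheses make $L/n$, $\ell/n$ and $\rho$ small, and give $\tau\asymp\eps_s$.

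Designate all pathways. Form $t=20s$ disjoint groups of size $g=\lfloor m/t\rfloor$, so that $g\ge16$ and $\log g\ge\ell/2$. Let $T$ contain one uniformly chosen member of each group, independently across groups.

\emph{Step 1: $T$ cannot be recovered.} If $L\le\ell$, use the unconditioned prior. Lemma \ref{kl}(a) gives $I(T;W)\le80c_1t\ell$. If $L>\ell$, use the conditioned prior. Here $\tau^2\le2c_1$ and $\tau^2(t+L)/L^2\le42c_1$, so Lemma \ref{kl}(b) gives $I(T;W)\le Ct$. In both cases $I(T;W)\le(t\log g)/4$, by the choice of constants.

The informations about the independent group choices sum to at most $I(T;W)$. By Fano's inequality in each group, any rule identifies an expected fraction at most $1/4+\log2/\log g\le1/2$ of the choices.

\emph{Step 2: the oracle statistics reveal $T$.} First use the unconditioned prior, under which $\Psi_i$ is standard Gaussian. Write
\[
\widetilde W_i=(\widetilde M_i,Y_i)=\sqrt\rho\,\mathbf 1_T(i)\Psi_i(1,1)+G_i.
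\]
The rows of $G_i$ are independent $N(0,\Sigma_i)$ with $\|\Sigma_i-I\|\le\rho$. Let $\Omega_i$ be the residual Gram matrix of $\widetilde W_i$ given $(X_i,U)$, divided by $N-1$. Let $\Omega_i^*$ be the one given $X_i$ alone, divided by $n-1$. Their correlations are $r_i^b$ and an observable partial correlation $r_i^*$, respectively.

Let $\Pi_i$ project onto the part of $\mathrm{span}(X_i,U)$ orthogonal to $X_i$. It has rank $L$, and
\[
(n-1)(\Omega_i^*-\Omega_i)=\widetilde W_i^\top\Pi_i\widetilde W_i-L\Omega_i.
\]
For $i\in T$, $\|\Pi_i\Psi_i\|^2$ is $\chi^2_{n-1}$. Also $G_i$ is independent of $(X_i,U,V)$. Apply Gaussian tail bounds and \eqref{hw} with $x=C\ell$. With probability at least $1-s/(1000m)$, we have $\|\Omega_i-\Sigma_i\|\le C\sqrt{\ell/n}$ and
\[
\Big\|\Omega_i^*-\Omega_i-\rho\mathbf 1_T(i)\begin{pmatrix}1&1\\1&1\end{pmatrix}\Big\|
\le\frac Cn\big(\sqrt{n\rho\ell}+\sqrt{L\ell}+\ell\big).
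\]
Since $(n\rho)^2\ge(c_1/c)\,\ell(L+\ell)$, the right side is an arbitrarily small multiple of $\rho$. Both matrices are close to $I$. The correlation map is continuously differentiable there, and its differential at $I$ extracts the off-diagonal entry. Hence
\begin{equation}\label{reveal}
|r_i^*-r_i^b-\rho\mathbf 1_T(i)|\le\rho/4.
\end{equation}
Conditioning multiplies failure probabilities by at most $100$. Under either prior, Markov's inequality shows that \eqref{reveal} fails for fewer than $s$ pathways with probability at least $9/10$.

\emph{Step 3: conclusion.} Suppose, in addition, that fewer than $s$ of the $\hat z_i$ err by more than $\sqrt N\rho/5$. Declare $i\in T$ when $\sqrt Nr_i^*-\hat z_i^b>\sqrt N\rho/2$. This rule misclassifies fewer than $2s$ pathways, so it identifies at least $90\%$ of the group choices. By Step 1, the two events hold together with probability at most $5/9$. The accuracy event alone therefore has probability at most $5/9+1/10<2/3$. Some instance in the support of the prior satisfies the same bound, and $\sqrt N\rho/5\ge c\eps_s$.
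\end{proof}

\begin{proof}[Proof of Theorem \ref{imposs}(a)]
Designate the first $k$ pathways, and put each in $T$ independently with probability $1-\pi$. The bound is trivial unless $\tau^2(k+L)\le cL^2$. In that case use the conditioned prior. By \eqref{mi},
\[
I:=I(T;W)\le C\{1+k\tau^4(k+L)/L^2\}.
\]
Let $R_1$ and $R_0$ count true and false discoveries among the designated pathways. Apply Pinsker's inequality to the joint law of each label and its decision, and then Cauchy--Schwarz. This gives
\[
\E R_1-\pi\E(R_0+R_1)\le\sqrt{kI/2}.
\]
All other discoveries are false, so $\mathrm{FDP}\ge R_0/k$ and $\E R_0\le qk$. Therefore $(1-\pi)\E R_1\le\pi qk+\sqrt{kI/2}$, which is the claim.
\end{proof}

For part (b) we need two priors that are close in total variation. We combine Chebyshev moment matching, as used for support size estimation by Wu and Yang (2019), with a Lindeberg replacement of the factors in small batches.

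\begin{proof}[Proof of Theorem \ref{imposs}(b)]
Put $K=\lceil2\log_2L\rceil\le L$, $\delta=1/(4K^2)$ and $d=nk$.

\emph{Step 1: two spectra.} Let $f$ be the monic Chebyshev polynomial of degree $K$ on $[0,1]$. Define $\mathcal Dg(y)=\{g(y)-g(0)\}/y$. Markov's polynomial inequality gives $\|\mathcal Dg\|_\infty\le\|g'\|_\infty\le2K^2\|g\|_\infty$ on $[0,1]$, for $g$ of degree at most $K$. Thus $\tilde f=\sum_{j\ge0}\delta^j\mathcal D^jf/j!$ satisfies
\[
\|\tilde f-f\|_\infty\le(e^{1/2}-1)\|f\|_\infty<\|f\|_\infty.
\]
Since $f$ equioscillates, $\tilde f$ has $K$ roots in $(0,1)$. Denote the root vectors of $f$ and $\tilde f$ by $x^0$ and $x^1$. As $\tilde f$ is the polynomial part of $f(y)e^{\delta/y}$,
\[
\prod_l(1-x_l^1w)=e^{\delta w}\prod_l(1-x_l^0w)+O(w^{K+1}).
\]
Taking logarithms, the power sums $p_j(x)=\sum_l(x_l)^j$ satisfy
\begin{equation}\label{match}
p_1(x^1)=p_1(x^0)-\delta,\qquad p_j(x^1)=p_j(x^0)\quad(2\le j\le K).
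\end{equation}

\emph{Step 2: one batch.} Let $\Psi_l=u_lv_l^\top$, with independent uniform sign vectors $u_l\in\R^n$ and $v_l\in\R^k$. For $x\in[0,1]^K$, let $\Lambda_{a,x}$ be the density, relative to $\mathbb Q$, of
\[
\sum_{l=1}^K\sqrt{ax_l}\,\Psi_l+\sqrt{1-ap_1(x)}\,Z.
\]
Its Hermite coefficients have generating function $\exp\{\sum_l\psi(\sqrt{ax_l}\,h)\}$, where
\[
\psi(h)=\log\E e^{\langle h,\Psi_1\rangle}-\|h\|_F^2/2.
\]
The matrix $\Psi_1$ is symmetrically distributed and has identity covariance. So $\psi$ is even and has no Taylor terms of degree below four. Consequently $\Lambda_{a,x}=\sum_ja^jH_j(x)$, where $H_j(x)$ lies in the Hermite space of degree $2j$ and depends on $x$ only through $p_2(x),\dots,p_j(x)$.

Take $a_0=1/(4K^2\sqrt d)$, and apply \eqref{mehler} with $\omega=a_0p_1(x)$, dropping the negative terms. The prefactor is at most $e^{1/16}$. The exponent is a sum of $K^2$ terms $\langle u_l,u_{l'}'\rangle\langle v_l,v_{l'}'\rangle$ with coefficients in $[0,2a_0]$. By $\cosh y\le e^{y^2/2}$ and \eqref{rad}, each product has moment generating function at most $(1-y^2d)^{-1/2}$ at $y$. Jensen's inequality now gives
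\[
\E_{\mathbb Q}\Lambda_{a_0,x}^2\le e^{1/16}(1-4K^4a_0^2d)^{-1/2}\le2.
\]
By \eqref{match}, the expansions for $x^0$ and $x^1$ agree through $j=K$. For $a\le a_0/2$, orthogonality bounds the $L^2(\mathbb Q)$ distance between the densities by $2\sqrt2\cdot2^{-K-1}$. Their total variation distance is therefore at most $2^{-K}$.

\emph{Step 3: many batches.} Let $b=\lfloor L/K\rfloor$ and $a\le\min(a_0/2,1/L)$. For $h=0,1$, let $A^h$ be the sum of $b$ independent copies of $\sum_l\sqrt{ax_l^h}\,\Psi_l$, plus independent Gaussian noise of variance
\[
\sigma_h^2=2-ab\,p_1(x^h)\in[1,2].
\]
Pass from $A^0$ to $A^1$ one batch at a time, adjusting the noise so that the total variance stays $2$. At each replacement, the two laws are the laws of Step 2 convolved with one common law. Hence their total variation distance is at most $2^{-K}$, and that between $A^0$ and $A^1$ is at most $b2^{-K}\le1/L$.

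\emph{Step 4: mediation data.} Let $Z^-$ have independent $N(0,\sigma_0^2)$ entries. On the first $k$ pathways, put
\[
M_i=\frac\tau{\sqrt n}X_i+\frac{A_i^h+Z_i^-}{\sqrt2},\qquad
Y_i=\frac{A_i^h-Z_i^-}{\sqrt2}.
\]
The exposures and all remaining variables are independent standard Gaussian. Given the sign vectors, this is a Gaussian instance with at most $L$ factors. When $h=0$, every $\beta_i$ is zero. When $h=1$, the first $k$ pathways have
\[
\beta_i=\frac{\sigma_1^2-\sigma_0^2}{\sigma_1^2+\sigma_0^2}\ge\frac{ab\delta}4.
\]
At the largest allowed $a$, this is at least $cK^{-5}\min\{L/\sqrt{nk},1\}$. By continuity we can choose $a$ so that $\beta_i=\tau/\sqrt n$.

Under $h=0$ every hypothesis is null, so the probability of any discovery is at most $q$. Under $h=1$ it is at most $q+1/L$ on average over the sign vectors, and hence for some fixed choice of them.
\end{proof}

\subsection{Details of the Extensions}\label{extproof}

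\noindent\textbf{Shared exposure.} Assume Gaussian errors. Condition on the shared exposure and rotate it out. This leaves blocks $(M_i,Y_i)$ with $n-1$ rows. The proofs of Theorems \ref{upper} and \ref{fast} apply with two columns in place of three, and give the same accuracy for $z_i^b$.

Suppose the $\hat z_i^b$ are $(\eps,b)$-accurate with probability at least $1-\delta$. Let $\hat p_i^b$ be the second-link p-value maximized over an $\eps$-neighborhood of $\hat z_i^b$. Let $p_i^a$ be valid first-link p-values, with arbitrary dependence. Apply the Benjamini--Yekutieli procedure at level $(1-\eta)q$ to $\max(p_i^a,\hat p_i^b)$, and report its rejections only if their number $R$ is at least $b/(\eta q)$.

On the accuracy event, exceptional pathways contribute at most $\eta q$ to the FDP. Every other rejected null has a valid oracle Max-P value at most $(1-\eta)qR/(mh_m)$, where $h_m=\sum_{j\le m}1/j$. For any valid p-value and any random $R\in\{1,\dots,m\}$, we have $\E[\mathbf 1\{p\le yR\}/R]\le yh_m$ (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). Summing over the nulls gives $\mathrm{FDR}\le q+\delta$.

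\medskip\noindent\textbf{Pleiotropy.} Suppose $U$ depends on the errors of a fixed unknown set of $j$ pathways. Conditionally on those errors, (A1) and Lemma \ref{conc} hold for the remaining pathways. Minimize the whitening criterion over both $\V$ and a discarded set of size $j$. The true pair has criterion at most $C$, so the fitted pair has criterion at most $C+1$. Apply Lemma \ref{rigid} to the pathways retained by both. This proves the second claim of Theorem \ref{upper} with $2s+2j$ in place of $2s$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv preprint.

Baron, R. M. and Kenny, D. A. (1986). The moderator--mediator variable distinction in social psychological research. \emph{J. Pers. Soc. Psychol.} 51.

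Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proc. ITCS}.

Dai, J. Y., Stanford, J. L. and LeBlanc, M. (2022). A multiple-testing procedure for high-dimensional mediation hypotheses. \emph{J. Amer. Statist. Assoc.} 117.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Ihara, M. and Kano, Y. (1986). A new estimator of the uniqueness in factor analysis. \emph{Psychometrika} 51.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48.

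Leek, J. T. and Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. \emph{PLoS Genet.} 3.

Li, C. and Shkolnik, A. (2024). On minimum trace factor analysis: an old song sung to a new tune. arXiv:2402.02459.

Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Liu, Z., Shen, J., Barfield, R., Schwartz, J., Baccarelli, A. A. and Lin, X. (2022). Large-scale hypothesis testing for causal mediation effects with applications in genome-wide epigenetic studies. \emph{J. Amer. Statist. Assoc.} 117.

McKennan, C. and Nicolae, D. (2019). Accounting for unobserved covariates with varying degrees of estimability in high-dimensional biological data. \emph{Biometrika} 106.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46.

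Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3.

Roy, A. and Zhang, X. (2024). Powerful large scale inference in high dimensional mediation analysis. arXiv:2402.13933.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.} 33.

Shi, C., Chen, Z. and Wang, C. D. (2026). Factor-adjusted multiple testing for high-dimensional individual mediation effects. arXiv:2602.16497.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45.

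Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.
\par}

\end{document}
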